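\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\title{A Short Proof of the Convergence Rate of SOAP\\ with Arbitrary Orthogonal Projection Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
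This note gives a short proof of the convergence theorem of Li and Lin for SOAP with arbitrary orthogonal projection matrices, with the same hyperparameters and the same constants. Earlier proofs analyze auxiliary sequences that stand in for the second moment. We apply one deterministic scalar inequality to the second moment that the algorithm actually computes, and separate the gradient from the noise only afterwards. The projections need not be independent of the current stochastic gradient. A few more lines reduce the dimension factor in the nuclear-norm rate to $\sqrt{\min\{m,n\}}$.
\end{abstract}

\section{Introduction}

The choice of optimizer has a large effect on the cost of training a language model. Adam \citep{adam} and AdamW \citep{adamw} rescale each coordinate separately, whereas Shampoo \citep{shampoo}, Muon \citep{muon}, and SOAP \citep{soap} use the fact that the weights of a layer form a matrix. SOAP does so by taking Adam steps in a basis that changes during training. Algorithm \ref{gsoap} leaves this basis unspecified. SOAP itself is the case in which $\bP_k$ and $\bQ_k$ are periodically reset to eigenbases of moving averages of $\bG_k\bG_k^T$ and $\bG_k^T\bG_k$.

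The theory of these methods grew out of the vector case. \citet{wang23} and \citet{rmsprop-li,adamw-li} first bound a preconditioned gradient norm and then remove the preconditioner by controlling the size of the second moment, and \citet{shampoo-li} obtained a corresponding rate for Shampoo. \citet{soap-li} used this plan to prove the first rate for Algorithm \ref{gsoap}. Their proof has a three-term Lyapunov function, a separate first step, and a predictable surrogate for $\V_k$, which is bounded by a backward induction with a conditional Jensen inequality at every step. The simplest treatment of the second moment that we know appears in the extended version of \citet{adamw-li} and, for SOAP, in \citet{sun26}. It replaces the surrogate by two auxiliary moving averages, one dominating $\V_k$ and one collecting the noise. It then unrolls a recursion for the difference of their square roots and bounds the noise average by Jensen's inequality. \citet{sun26} allow the projections to depend on the current gradient. Using row and column control matrices, the Schatten--H\"older inequality, and a different $\varepsilon$, they also obtain the factor $\sqrt{m+n}$ in the nuclear norm.

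We give a simpler proof of the full theorem of \citet{soap-li}, which for large $K$ yields
\[
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_*\right]\le \mathcal O\left(\sqrt{mn}\,\sqrt[4]{\frac{\sigma_F^2L(f(\X_1)-f^*)}{K}}\right).
\]
We keep the overall plan but change the order of two operations. The earlier proofs separate gradient from noise \emph{inside} the moving average, and this is what creates their auxiliary sequences. We first remove the moving average, along each sample path, and separate gradient from noise afterwards by a single triangle inequality. No auxiliary second-moment sequence, unrolling, or Jensen step for the square root remains. The descent argument also becomes shorter: a two-term potential satisfies the same inequality at every iteration, including the first. Beyond elementary properties of norms, we use only the Cauchy--Schwarz and Minkowski inequalities and the quadratic upper bound for smooth functions.

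\begin{algorithm}[ht]
\caption{Generalized SOAP \citep{soap-li}}
\label{gsoap}
\begin{algorithmic}
\STATE Input: $\eta,\theta,\beta,\varepsilon$, a point $\X_1$, and orthogonal $\bP_0,\bQ_0$. Set $\M_0=\V_0=\mathbf 0$.
\FOR{$k=1,\dots,K$}
\STATE Draw a stochastic gradient $\bG_k$ at $\X_k$
\STATE $\M_k=\theta\M_{k-1}+(1-\theta)\bG_k$
\STATE $\bG_k'=\bP_{k-1}^T\bG_k\bQ_{k-1}$, \quad $\M_k'=\bP_{k-1}^T\M_k\bQ_{k-1}$
\STATE $\V_k=\beta\V_{k-1}+(1-\beta)(\bG_k')^2$
\STATE $\X_{k+1}=\X_k-\eta\,\bP_{k-1}\frac{\M_k'}{\sqrt{\V_k+\varepsilon}}\bQ_{k-1}^T$
\STATE Choose orthogonal $\bP_k\in\mathbb R^{m\times m}$ and $\bQ_k\in\mathbb R^{n\times n}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Problem Setting, Notation, and Assumptions}

The goal is to minimize a possibly nonconvex function $f:\mathbb R^{m\times n}\to\mathbb R$ that is bounded below by $f^*$, starting from a deterministic point $\X_1$. We put $\Delta=f(\X_1)-f^*$.

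The Frobenius, spectral, nuclear, and entrywise $\ell_1$ norms are written $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$, and $\|\cdot\|_1$, and $\|\cdot\|$ is the Euclidean norm of a vector. Squares, square roots, absolute values, quotients, and the addition of a scalar all act on matrices entry by entry. The matrix $\Z_k$ has entries $\Z_{k,i,j}$ and rows $\Z_{k,i,:}$. Let $(\F_k)_{k\ge0}$ be a filtration such that $\bG_k$ and $\X_{k+1}$ are $\F_k$-measurable, for example the one generated by the samples and by any other randomness the algorithm has used. The assumptions are those of \citet{soap-li}:
\begin{enumerate}
\item $\|\nabla f(\Y)-\nabla f(\X)\|_F\le L\|\Y-\X\|_F$ for all $\X,\Y$;
\item $\E[\bG_k\mid\F_{k-1}]=\nabla f(\X_k)$;
\item $\E[\|\bG_k-\nabla f(\X_k)\|_F^2\mid\F_{k-1}]\le\sigma_F^2$ and $\E[\|\bG_k-\nabla f(\X_k)\|_{op}^2\mid\F_{k-1}]\le\sigma_{op}^2$.
\end{enumerate}
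The theorem divides by $L$ and $\sigma_{op}$, so both are positive. We may also take $\Delta>0$, since otherwise its step size is zero and every iterate equals the minimizer $\X_1$.

\section{Convergence Rate of SOAP}

The result below is Theorem 1 of \citet{soap-li}. It bounds both the $\ell_1$ norm of the projected gradient and the nuclear norm of the gradient itself. Their requirement that $\bP_{k-1}$ and $\bQ_{k-1}$ be conditionally independent of $\bG_k$ is never used here.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold. Fix $\gamma\in(0,1]$ and $\beta\in[0,1)$, take $\varepsilon=\sigma_{op}^2$, and set
\begin{equation}\label{parameters}
\hat\sigma_F^2=\max\left\{\sigma_F^2,\frac{L\Delta}{K\gamma^2}\right\},\qquad
1-\theta=\sqrt{\frac{L\Delta}{K\hat\sigma_F^2}},\qquad
\eta=\sqrt{\frac{\varepsilon\Delta}{4LK\hat\sigma_F^2}}.
\end{equation}
Then the iterates of Algorithm \ref{gsoap} satisfy
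\[
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_*\right]
\le\frac1K\sum_{k=1}^K\E\left[\left\|\bP_{k-1}^T\nabla f(\X_k)\bQ_{k-1}\right\|_1\right]
\le10\sqrt{\frac{\hat\sigma_F^2L\Delta}{K\sigma_{op}^2}}+4\sqrt{mn}\,\sqrt[4]{\frac{\hat\sigma_F^2L\Delta}{K}}.
\]
\end{theorem}

The proof rests on two lemmas, which are proved directly after it. Throughout, we write
\[
\delta=\sqrt\varepsilon,\qquad \rho=\sqrt{\hat\sigma_F^2L\Delta/K},\qquad
\D_k=\sqrt{\V_k+\varepsilon},\qquad \bH_k=\bP_{k-1}^T\nabla f(\X_k)\bQ_{k-1}.
\]
Every entry of $\D_k$ is at least $\delta$. For a sequence $\Z=(\Z_k)$ of random matrices with nonnegative entries, let
\[
\Av[\Z]=\frac1K\sum_{k=1}^K\sum_{i,j}\E[\Z_{k,i,j}],\qquad\text{and put}\qquad S=\Av\left[\frac{\bH^2}{\D}\right].
\]
The middle quantity in the theorem is $\Av[|\bH|]$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $p=mn$ and $\N_k=\bG_k'-\bH_k$. No entry of $\N_k$ exceeds $\|\N_k\|_{op}=\|\bG_k-\nabla f(\X_k)\|_{op}$ in absolute value, so $\Av[\N^2]\le p\delta^2$. Apply Lemma \ref{excess} to each entry along each sample path. Then use Minkowski's inequality, with $\D+\delta\ge\D$ in the gradient term and $\D+\delta\ge2\delta$ in the noise term:
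\begin{equation}\label{split}
\Av[\D-\delta]\le2\Av\left[\frac{(\bH+\N)^2}{\D+\delta}\right]
\le2\left(\sqrt{\Av\left[\frac{\bH^2}{\D}\right]}+\sqrt{\frac{\Av[\N^2]}{2\delta}}\right)^2
\le\left(\sqrt{2S}+\sqrt{p\delta}\right)^2.
\end{equation}
Hence $p\delta+\Av[\D-\delta]\le(\sqrt{2S}+\sqrt{2p\delta})^2$. Lemma \ref{descent} gives $S\le7\rho/\delta$, and therefore
\begin{equation}\label{finish}
\sqrt{S\left(p\delta+\Av[\D-\delta]\right)}\le\sqrt2\,S+\sqrt{2p\delta S}
\le\frac{7\sqrt2\,\rho}{\delta}+\sqrt{14p\rho}\le\frac{10\rho}{\delta}+4\sqrt{p\rho}.
\end{equation}
The left side equals $\sqrt{\Av[\bH^2/\D]\,\Av[\D]}$, which is at least $\Av[|\bH|]$ by Cauchy--Schwarz. This proves the second inequality of the theorem. For the first, write $\bH_k$ as a sum of single-entry matrices to get $\|\nabla f(\X_k)\|_*=\|\bH_k\|_*\le\|\bH_k\|_1$.
\end{proof}

The bound in the first lemma is known \citep[Lemma 1]{sun26}, and \citet{soap-li} prove it for their surrogate. Its ingredients are also standard: the error recursion for a moving average \citep{wang17,guo21}, and a potential that adds a squared estimation error to the objective, as in \citet{storm}. Our proof is shorter because it measures this error after the iterate has moved and before the next sample arrives. Each step then involves only one basis and one normalizer.

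\begin{lemma}\label{descent}
Under Assumptions 1--2 and the Frobenius bound in Assumption 3, the parameters \eqref{parameters} give $S\le7\rho/\delta$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $\alpha=1-\theta$. By \eqref{parameters}, we have $0<\alpha\le1$, $\eta=\alpha\delta/(2L)$, and $K\alpha^2\sigma_F^2\le L\Delta=K\alpha\rho$. Define
\[
\Phi_k=4L\left(f(\X_k)-f^*\right)+\theta^2\|\M_{k-1}-\nabla f(\X_k)\|_F^2\ge0,\qquad \bU_k=\M_k-\nabla f(\X_k),
\]
and the inner product
\[
\langle\Y,\Z\rangle_{(k)}=\sum_{i,j}\frac{\delta}{\D_{k,i,j}}\left(\bP_{k-1}^T\Y\bQ_{k-1}\right)_{i,j}\left(\bP_{k-1}^T\Z\bQ_{k-1}\right)_{i,j}.
\]
The weights lie in $(0,1]$, so $\|\cdot\|_{(k)}\le\|\cdot\|_F$ and $L\|\X_{k+1}-\X_k\|_F=\frac\alpha2\|\delta\M_k'/\D_k\|_F\le\frac\alpha2\|\M_k\|_{(k)}$. The smoothness bound $f(\Y)\le f(\X)+\langle\nabla f(\X),\Y-\X\rangle+\frac L2\|\Y-\X\|_F^2$ thus gives
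\[
4L\left(f(\X_{k+1})-f(\X_k)\right)\le-2\alpha\langle\nabla f(\X_k),\M_k\rangle_{(k)}+\frac{\alpha^2}{2}\|\M_k\|_{(k)}^2.
\]
Since $\theta+\alpha=1$, convexity gives $\|\theta\Y+\Z\|_F^2\le\theta\|\Y\|_F^2+\|\Z\|_F^2/\alpha$. Together with Assumption 1, this yields
\[
\theta^2\|\M_k-\nabla f(\X_{k+1})\|_F^2\le\theta\|\bU_k\|_F^2+\frac{\theta^2}{\alpha}\|\nabla f(\X_k)-\nabla f(\X_{k+1})\|_F^2\le\theta\|\bU_k\|_F^2+\frac\alpha4\|\M_k\|_{(k)}^2.
\]
Add these two estimates. Because $\frac{\alpha^2}2+\frac\alpha4\le\alpha$ and
\[
\|\M_k\|_{(k)}^2-2\langle\nabla f(\X_k),\M_k\rangle_{(k)}+\|\nabla f(\X_k)\|_{(k)}^2=\|\bU_k\|_{(k)}^2\le\|\bU_k\|_F^2,
\]
we obtain, on every sample path,
\[
\Phi_{k+1}+\alpha\|\nabla f(\X_k)\|_{(k)}^2\le4L\left(f(\X_k)-f^*\right)+\|\bU_k\|_F^2.
\]
In $\bU_k=\theta(\M_{k-1}-\nabla f(\X_k))+\alpha(\bG_k-\nabla f(\X_k))$, the first term is $\F_{k-1}$-measurable and the second has conditional mean zero. So the right side has expectation at most $\E[\Phi_k]+\alpha^2\sigma_F^2$, and in particular every $\E[\Phi_k]$ is finite. Summing over $k=1,\dots,K$ gives
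\[
K\alpha\delta S\le\Phi_1+K\alpha^2\sigma_F^2\le4L\Delta+\|\nabla f(\X_1)\|_F^2+L\Delta\le7L\Delta=7K\alpha\rho.
\]
The last inequality holds because $f^*\le f(\X_1-\nabla f(\X_1)/L)\le f(\X_1)-\|\nabla f(\X_1)\|_F^2/(2L)$.
\end{proof}

The second lemma is deterministic. The contraction by $\sqrt\beta$ in its proof comes from \citet[Lemma 8]{rmsprop-li}, and \citet{adamw-li} and \citet{sun26} apply it pathwise to the gap between their two auxiliary sequences. We apply it to the gap between the true normalizer and the constant $\delta$. We also keep $\delta$ in the denominator, which halves the noise contribution in \eqref{split}.

\begin{lemma}\label{excess}
Let $\delta>0$, $\beta\in[0,1)$, and $g_1,\dots,g_K\in\mathbb R$. Put $v_0=0$, $v_k=\beta v_{k-1}+(1-\beta)g_k^2$, and $d_k=\sqrt{v_k+\delta^2}$. Then
\[
\sum_{k=1}^K(d_k-\delta)\le2\sum_{k=1}^K\frac{g_k^2}{d_k+\delta}.
\]
\end{lemma}

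\begin{proof}
From $d_k^2\ge\beta d_{k-1}^2$ we get $d_k+\delta\ge\sqrt\beta\,(d_{k-1}+\delta)$. Since $v_k=(d_k-\delta)(d_k+\delta)$ for all $k\ge0$,
\[
d_k-\delta=\frac{\beta v_{k-1}+(1-\beta)g_k^2}{d_k+\delta}\le\sqrt\beta\,(d_{k-1}-\delta)+(1-\beta)\frac{g_k^2}{d_k+\delta}.
\]
Sum over $k$ and use $d_0-\delta=0\le d_K-\delta$. The claim follows with the constant $(1-\beta)/(1-\sqrt\beta)=1+\sqrt\beta\le2$.
\end{proof}

The proof of Theorem \ref{main} is now complete. We close with a by-product. The dimension enters \eqref{split} only through the total noise variance, so the nuclear-norm bound improves if Cauchy--Schwarz is applied to rows instead of entries. The idea of giving each row a single weight is taken from \citet{sun26}.

\begin{corollary}\label{rows}
Under the hypotheses of Lemma \ref{descent}, let $\beta\in[0,1)$, and let $p\ge\min\{m,n\}$ be a real number such that $\E[\|\bG_k-\nabla f(\X_k)\|_F^2]\le p\varepsilon$ for all $k$. Then
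\[
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_*\right]\le\frac{10\rho}{\sqrt\varepsilon}+4\sqrt{p\rho}.
\]
\end{corollary}

\begin{proof}
Assume $m\le n$; otherwise use columns in place of rows. We still have $\Av[\N^2]\le p\delta^2$, so \eqref{split} and \eqref{finish} hold for this $p$. The weight $w_{k,i}=\delta+\sum_j(\D_{k,i,j}-\delta)$ is at least as large as every entry in row $i$ of $\D_k$. Splitting $\bH_k$ into its rows gives $\|\nabla f(\X_k)\|_*=\|\bH_k\|_*\le\sum_i\|\bH_{k,i,:}\|$. By Cauchy--Schwarz,
\[
\left(\frac1K\sum_{k}\E\left[\|\nabla f(\X_k)\|_*\right]\right)^2
\le\left(\frac1K\sum_{k,i}\E\left[\frac{\|\bH_{k,i,:}\|^2}{w_{k,i}}\right]\right)\left(\frac1K\sum_{k,i}\E[w_{k,i}]\right)
\le S\left(m\delta+\Av[\D-\delta]\right).
\]
Since $m\le p$, the claim follows from \eqref{finish}.
\end{proof}

For $\varepsilon=\sigma_{op}^2$ we may take $p=\min\{m,n\}$, because $\|\cdot\|_F^2\le\min\{m,n\}\|\cdot\|_{op}^2$. The nuclear-norm bound of Theorem \ref{main} therefore holds with $\sqrt{\min\{m,n\}}$ in place of $\sqrt{mn}$. For $\varepsilon=\hat\sigma_F^2/p$, the bound in Corollary \ref{rows} is at most $14\sqrt{p\rho}$, since $\rho\le\hat\sigma_F^2$. The choice $p=m+n$ recovers the $\sqrt{m+n}$ rate of \citet{sun26}, and $p=\min\{m,n\}$ improves its order when $m$ and $n$ are unbalanced.

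\end{document}
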